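# The price of being a posterior mean for convolutional denoisers

Claude

*Autonomous unpublished manuscript*

## Abstract

The local and translation equivariant MMSE estimator (LE-MMSE), which models trained convolutional denoisers, is generically not the posterior mean of any prior. We ask how much accuracy a denoiser with the same receptive field must give up in order to be one. For images drawn from a positive finite-range Markov random field with quantized grey levels, we prove a dichotomy at every noise level and every interaction strength. Either the Bayes denoiser is itself exactly local, or every posterior mean with receptive radius $r$, whatever its prior, has excess risk at least $c/r$ per pixel. Ising, Potts and total variation priors fall in the second case. For mixing priors in that case the rate $1/r$ is sharp, although the LE-MMSE, and even a local gradient of a convex potential, achieve $e^{-cr}$. If the posterior mean is also translation equivariant and has bounded mean-square sensitivity, its excess risk does not tend to zero at all. The obstruction is topological and comes from the complex zeros of the posterior partition function.

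## 1. Introduction

Let $\boldsymbol x$ be a random image with law $\mu$ on the periodic grid $\Omega=\mathbb Z_H^2$, which has $N=H^2$ pixels. We observe

$$\boldsymbol y=\boldsymbol x+\boldsymbol e,\qquad \boldsymbol e\sim\mathcal N(0,\sigma^2 \mathrm I_N),$$

with $\boldsymbol e$ independent of $\boldsymbol x$, and wish to estimate $\boldsymbol x$.

Nguyen, Do, Pauwels and Weiss (2026) show that trained convolutional networks are well described by the best local and translation equivariant estimator, the LE-MMSE. They also prove that, for a generic dataset, this estimator is not a posterior mean. Yet being a posterior mean is what lets one read a denoiser as the exact score of a noised distribution. It is also the hypothesis of several plug-and-play guarantees (Xu et al., 2020).

One might expect the defect to be harmless. When the LE-MMSE is very close to the Bayes denoiser, a small correction ought to make it a posterior mean without enlarging its receptive field. We show that this is false.

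**Local posterior means.** Write $|n-m|$ for the periodic sup-distance. The patch $\omega_n=\{m:|m-n|\le r\}$ has $P=(2r+1)^2$ pixels.

**Definition 1.1.** A map $\phi:\mathbb R^N\to\mathbb R^N$ is

- *$r$-local* if $\phi(y)[n]$ depends only on $y[\omega_n]$, for every $n$;
- *equivariant* if it commutes with the cyclic translations $T_g$;
- a *posterior mean* if, for some probability measure $\nu$ on $\mathbb R^N$, it equals

$$\hat x_\nu(y)=\frac{\int x\,e^{-\|y-x\|^2/2\sigma^2}\,d\nu(x)}{\int e^{-\|y-x\|^2/2\sigma^2}\,d\nu(x)}.$$

Nothing is assumed about $\nu$. It may be continuous or unbounded, and it may depend on $\mu,\sigma,r$ and $H$.

**Definition 1.2.** The *excess risk* and the *sensitivity* of $\phi$ are

$$\mathcal E(\phi)=\tfrac1N\,\mathbb E\|\phi(\boldsymbol y)-\hat x_\mu(\boldsymbol y)\|^2,\qquad \mathcal S(\phi)=\tfrac1N\,\mathbb E\|\nabla\phi(\boldsymbol y)\|_F^2 .$$

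Thus $\mathcal E(\phi)$ is the mean square error per pixel of $\phi$ minus that of the Bayes denoiser. An $L$-Lipschitz map has $\mathcal S\le L^2$. For stationary $\mu$, the LE-MMSE is $\hat x_{\mathcal T,\mathrm{loc}}(\boldsymbol y)[n]=\mathbb E[\boldsymbol x[n]\mid \boldsymbol y[\omega_n]]$.

*Table 1. Best excess risk of an $r$-local denoiser, for a mixing and non-exceptional prior (Section 2).*

| Further constraints | Excess risk | See |
|---|---|---|
| Equivariant (LE-MMSE) | $\le Ce^{-cr}$ | Theorem 3.3 |
| Equivariant, gradient of a convex function | $\le Ce^{-cr}$ | Theorem 3.3 |
| Posterior mean | $\asymp 1/r$ | Theorems 3.1, 3.3 |
| Posterior mean, equivariant, $\mathcal S\le L^2$ | $\ge c/(1+L^2)$ | Theorem 3.2 |

**Related works.** The closest result is the one of Nguyen et al. (2026) recalled above, whose estimator extends that of Kamb and Ganguli (2025). Like Reehorst and Schniter (2019), they argue through the asymmetry of a Jacobian. That test concerns one given estimator and yields no risk bound. Gradient-step networks (Hurault et al., 2022) pass it by construction.

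Posterior means are gradients of convex functions, and hence proximity operators of possibly nonconvex penalties (Gribonval, 2011; Gribonval and Nikolova, 2020). Table 1 shows that these necessary conditions miss the main obstruction.

The cost of locality alone is better understood. Gottwald et al. (2025) prove that it is exponentially small for smooth, strongly log-concave Markov priors, and Liu et al. (2026) bound it by a conditional mutual information. Neither requires the local approximation to come from a prior. Exact Bayesian models have been built from orthogonal filters (Zach et al., 2024) and from non-overlapping patches (Friedman and Weiss, 2021). We know of no earlier lower bound over all local posterior means. The idea of studying a Gibbs measure through its complex zeros is due to Yang and Lee (1952).

**Contributions.**

1. We prove the lower bound $c/r$ for every quantized Markov prior whose Bayes denoiser is not already local (Section 3.1).
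2. For mixing priors, we prove that equivariance forces a trade-off between accuracy and sensitivity that no receptive field removes (Section 3.2).
3. We show that $1/r$ is the exact rate for those priors, and that a convex potential is exponentially cheap (Section 3.3).
4. We show that averaging overlapping patch estimates gives an exact posterior mean, but for a smaller noise level (Section 3.4).

Bold letters denote random vectors. The constants $c,C,H_0>0$ may depend on $\sigma$ and on the interaction defining $\mu$, but never on $H$, $r$ or $\nu$. Proofs are in the appendices.

## 2. Posterior means and Markov priors

The *partition function* of a prior $\nu$ is the entire function

$$Z_\nu(\theta)=\int e^{\langle\theta,x\rangle-\|x\|^2/2\sigma^2}\,d\nu(x),\qquad\theta\in\mathbb C^N .$$

It satisfies

$$\hat x_\nu(y)=(\nabla\log Z_\nu)(y/\sigma^2),\qquad \nabla\hat x_\nu(y)=\sigma^{-2}\,\mathrm{Cov}_\nu(\boldsymbol x\mid y).\tag{1}$$

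**Definition 2.1 (Markov prior).** Fix an integer $d\ge1$, a finite set $\Delta\subset\mathbb Z^2$ and any function $U:\{0,\dots,d\}^\Delta\to\mathbb R$. For large $H$, the associated *Markov prior* is

$$\mu(x)\propto\exp\Big(-\sum_{n\in\Omega}U(x[n+\Delta])\Big),\qquad x\in\{0,\dots,d\}^\Omega .$$

It is *exceptional* at noise level $\sigma$ if there is an $r$ such that $\hat x_\mu$ is $r$-local for all large $H$.

Eight-bit images correspond to $d=255$. Priors with independent pixels are exceptional, but the usual image priors are not.

**Proposition 2.2.** *Let $\mu(x)\propto\exp(-\sum_nV_1(x[n])-\sum_{n\sim m}V_2(x[n],x[m]))$, where $V_2$ is symmetric and $n\sim m$ ranges over the horizontal and vertical edges. If $V_2(0,0)+V_2(1,1)\ne2V_2(0,1)$, then $\mu$ is non-exceptional at every $\sigma$.*

This covers the Ising, Potts, anisotropic total variation and quadratic interactions, at any nonzero strength.

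**Remark 2.3.** Exceptional priors with dependent pixels exist. Take $d=3$, write $x[n]=a_n+2b_n$ in binary, and let $\mu(x)\propto\exp(\|x\|^2/2\sigma^2+\sum_nb_na_{n+(1,0)})$. The posterior factorizes over the pairs $(b_n,a_{n+(1,0)})$, so $\hat x_\mu$ is $1$-local.

Some of our results also need a decay of correlations. A *reweighting* of $\mu$ is a probability measure proportional to $\mu(x)\prod_na_n(x[n])$, where each $a_n\ge0$ is not identically zero. The posterior given any subset of the noisy pixels is a reweighting.

**Definition 2.4 (Mixing).** A Markov prior is *mixing* if, whenever two reweightings use the same $a_m$ for all $|m-n|\le R$, their means of $x[n]$ differ by at most $Ce^{-cR}$.

By Dobrushin's comparison theorem, this holds whenever $|\Delta|(|\Delta|-1)(\max U-\min U)<2$ (Georgii, 2011, Proposition 8.8 and Theorem 8.20).

## 3. Constrained posterior means

### 3.1 Locality

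**Theorem 3.1 (Price of a prior).** *Let $\mu$ be a Markov prior that is non-exceptional at $\sigma$. For all $r\ge1$ and $H\ge2r+H_0$, every $r$-local posterior mean $\phi$ satisfies*

$$\mathcal E(\phi)\ge c/r .$$

An exceptional prior admits a local posterior mean with zero excess risk, so the hypothesis is also necessary. No mixing is assumed, and the receptive field may cover almost the whole image.

The mechanism is as follows. If $\hat x_\nu$ is $r$-local, each irreducible component of $\{Z_\nu=0\}$ involves a set of pixels of diameter at most $r$. For the true prior, a small loop around the zero set can be slid onto its own translate by some vector $g\ne0$.

Where $\hat x_\nu$ is accurate, the same slide avoids the zeros of $Z_\nu$, so the loop keeps encircling the same components. This cannot happen more than $r/|g|$ times in a row. Every strip of length about $r$ in direction $g$ must therefore contain an error of constant size. In this sense every local posterior mean has seams, as a blockwise denoiser does.

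### 3.2 Locality and translation equivariance

An equivariant denoiser cannot fix its seams in advance. It must choose them from the input, and for a mixing prior it cannot do so stably.

**Theorem 3.2 (Accuracy against sensitivity).** *Let $\mu$ be mixing and non-exceptional at $\sigma$. For all $r\ge1$ and $H\ge2r+H_0$, every $r$-local equivariant posterior mean $\phi$ satisfies*

$$\mathcal E(\phi)\,\big(1+\mathcal S(\phi)\big)\ge c .$$

In particular, $L$-Lipschitz convolutional networks that are posterior means stay a fixed distance from the Bayes denoiser, whatever their width and depth, throughout this range of $r$.

### 3.3 Matching estimators

**Theorem 3.3 (Upper bounds).** *Let $\mu$ be mixing, $r\ge1$ and $H\ge2r+H_0$.*

*(a) The LE-MMSE has $\mathcal E\le Ce^{-cr}$ and $\mathcal S\le C$.*

*(b) Some $r$-local equivariant gradient of a smooth convex function has $\mathcal E\le Ce^{-cr}$ and $\mathcal S\le C$.*

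*(c) Some $r$-local posterior mean has $\mathcal E\le C/r$ and $\mathcal S\le C$.*

Part (a) is a routine consequence of mixing and is included for comparison. The estimator in (c) denoises disjoint blocks separately. By Theorem 3.1, no choice of prior improves on it by more than a constant factor.

**Corollary 3.4.** *Let $\mu$ be mixing and non-exceptional, let $\epsilon$ be small, and let the grid be large enough.*

- *The LE-MMSE reaches excess risk $\epsilon$ with $P=O(\log^2(1/\epsilon))$. For a posterior mean, $P\asymp\epsilon^{-2}$ is necessary and sufficient.*
- *At bounded sensitivity, any two of the properties "local", "equivariant" and "posterior mean" allow arbitrarily small excess risk. The three together do not.*

This follows from Theorems 3.1–3.3 and the fact that $\hat x_\mu$ is an equivariant posterior mean of bounded sensitivity (Lemma A.4).

### 3.4 Changing the noise level

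Definition 1.1 asks for a posterior mean at the true noise level, as Tweedie's formula requires. The next result shows that this matters. Let $R$ range over all squares of side $r+1$, and consider the classical average of overlapping patch estimates (see Zoran and Weiss, 2011; Zach et al., 2024):

$$\bar\phi(y)[n]=\frac1{(r+1)^2}\sum_{R\ni n}\mathbb E\big[\boldsymbol x[n]\mid \boldsymbol y[R]=y[R]\big].$$

**Proposition 3.5.** *For every prior $\mu$, the map $\bar\phi$ is exactly a posterior mean for the noise level $\sigma/(r+1)$. If $\mu$ is mixing, then $\mathcal E(\bar\phi)\le C/r^2$ and $\mathcal S(\bar\phi)\le C$.*

The underlying prior is a Gibbs measure whose energy is the quadratic texture-synthesis energy of Kwatra et al. (2005).

## 4. Discussions and conclusion

### 4.1 Gaussian models do not show the effect

Consider a stationary Gaussian Markov field whose spectral density is bounded above and below. Its Bayes denoiser is a convolution with an exponentially decaying kernel. For large $r$ the truncated convolution $K_r$ has spectrum in $(0,1)$, so it is the posterior mean for $\mathcal N(0,\sigma^2K_r(\mathrm I-K_r)^{-1})$. All three properties then hold at exponentially small cost. This is consistent with our proof, since a Gaussian partition function has no zeros.

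### 4.2 Perspective and future works

Our lower-bound constants come from compactness and are not explicit. The results concern denoising with quantized priors; continuous priors and general forward operators remain to be treated. We also do not know whether the factor $1+\mathcal S(\phi)$ can be removed from Theorem 3.2. Without a bound on the sensitivity, we prove only the rate $c/r$.

### 4.3 Conclusion

For mixing, non-exceptional priors, the LE-MMSE could not have its exponential accuracy if it were a posterior mean. A symmetric Jacobian and a convex potential can be imposed almost for free. The existence of an underlying prior costs order $P^{-1/2}$, and it costs a constant for stable convolutional networks.

## A. Mathematical formalism

**Notation conventions.** Let $\boldsymbol\theta=\boldsymbol y/\sigma^2$, always distributed according to the true prior $\mu$. For real $\theta$, set

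$$\varepsilon_n(\theta)=\partial_n\log Z_\nu(\theta)-\partial_n\log Z_\mu(\theta),\qquad \mathcal E_n=\mathbb E\,\varepsilon_n(\boldsymbol\theta)^2 .$$

By (1), $\mathcal E(\hat x_\nu)=\frac1N\sum_n\mathcal E_n$. For complex $\theta$, set

$$\Phi_\nu(\theta)=Z_\nu(\theta)/Z_\nu(\operatorname{Re}\theta).$$

This is the characteristic function, evaluated at $\operatorname{Im}\theta$, of the $\nu$-posterior given $y=\sigma^2\operatorname{Re}\theta$. All homotopies of loops are free homotopies.

### A.1 The zero set of a local posterior mean

A *component* is an irreducible component of the analytic set $\{Z_\nu=0\}\subset\mathbb C^N$. The components form a locally finite, hence countable, family. A component *involves* pixel $n$ if it is not invariant under all complex translations of the $n$-th coordinate.

An *$n$-circle* is a loop whose $n$-th coordinate runs once counterclockwise around a circle while the other coordinates stay fixed. If an $n$-circle $\gamma$ avoids $\{Z_\nu=0\}$, its *label* $\tau(\gamma)$ is the finite set of components that meet the disc it bounds.

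**Lemma A.1.** *Suppose that $\hat x_\nu$ is $r$-local.*

*(a) Two pixels involved in the same component are at distance at most $r$.*

*(b) Every component in the label of an $n$-circle involves $n$. The label is nonempty if $Z_\nu$ has nonzero winding number along the circle.*

*(c) An $n$-circle and an $m$-circle that are homotopic in $\{Z_\nu\ne0\}$ have the same label.*

*Proof.* (a) Let $|n-m|>r$. Locality gives $\partial_n\partial_m\log Z_\nu=0$ on $\mathbb R^N$. By analytic continuation, $Z_\nu\,\partial_n\partial_mZ_\nu=\partial_nZ_\nu\,\partial_mZ_\nu$ on $\mathbb C^N$.

Take a point of a component $V$ at which the zero set is regular. Nearby, $Z_\nu=f^k$ with $df\ne0$ and $\{f=0\}$ connected. The identity becomes $f\,\partial_n\partial_mf=\partial_nf\,\partial_mf$. Hence one of the two first derivatives, say $\partial_nf$, vanishes identically on $\{f=0\}$.

The $n$-th coordinate direction is then tangent to this piece of $V$. Small translates of $V$ in that direction share an open piece with $V$, so they equal $V$ by irreducibility. Iterating, $V$ does not involve $n$.

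(b) A component that meets the disc and does not involve $n$ would contain the circle. The second claim is the argument principle.

(c) The second Cousin problem is solvable on $\mathbb C^N$, so each component $V$ is the zero set of an entire function $f_V$ (Hörmander, 1990, Section 5.5). By the argument principle, $V\in\tau(\gamma)$ exactly when $f_V$ has nonzero winding number along $\gamma$. This number is a homotopy invariant. ∎

### A.2 From excess risk to complex fields

The next lemma is where we use that $\nu$ is a positive measure. It turns accuracy on real inputs into accuracy on complex ones.

**Lemma A.2.** *Given $k,M,\eta>0$, there is $\delta>0$ with the following property. Let $\pi$ be a law on $[0,d]^k$ and $\pi'$ a law on $\mathbb R^k$, with finite log-Laplace transforms $K$ and $K'$. If*

$$\int_{[-1,1]^k}\|\nabla K'-\nabla K\|^2\le\delta,$$

*then their characteristic functions differ by less than $\eta$ on $[-M,M]^k$.*

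*Proof.* Otherwise there are counterexamples $(\pi_j,\pi'_j)$ whose integrals tend to zero. Along a subsequence, $\pi_j$ converges weakly to some $\pi$. Its log-Laplace transform $K$ satisfies $\nabla K_j\to\nabla K$ uniformly on the cube.

By the Poincaré inequality, there are constants $c_j$ such that $K'_j-c_j\to K$ in $L^2$ of the cube, and almost everywhere along a further subsequence. These functions are convex, so they converge everywhere in the open cube (Rockafellar, 1970, Theorem 10.8). Evaluating at $0$ gives $c_j\to0$.

Convergence of Laplace transforms near the origin implies $\pi'_j\to\pi$ weakly. Both sequences of characteristic functions therefore converge locally uniformly to that of $\pi$, a contradiction. ∎

The density $f$ of $\boldsymbol\theta$ is proportional to $Z_\mu(\theta)e^{-\sigma^2\|\theta\|^2/2}$, so

$$0\le\partial_n\log f(\theta)+\sigma^2\theta[n]\le d .\tag{2}$$

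Marginal and conditional densities inherit (2). Integrating (2) from the origin and using that the total mass is one gives the following.

**(D)** The conditional density of $\boldsymbol\theta[S]$ given the other coordinates is bounded below on $[-M,M]^S$ by a positive constant depending only on $|S|,M,d,\sigma$.

We also need to move a coordinate from its random value, which may be large, to a fixed value $-h$.

**Lemma A.3.** *Fix $k,M,h,\eta>0$. Let $|S|\le k$ and $l\notin S$. Call $\theta\in\mathbb R^N$ bad for $(S,l)$ if $|\Phi_\nu(\theta')-\Phi_\mu(\theta')|\ge\eta$ at some $\theta'$ such that*

- *$\theta'[S]\in\mathbb C^S$ has sup-norm at most $M$;*
- *$\theta'[l]$ lies in the closed real interval between $-h$ and $\theta[l]$;*
- *$\theta'=\theta$ elsewhere.*

*Then $\mathbb P(\boldsymbol\theta\text{ is bad})\le C\sum_{n\in S\cup\{l\}}\mathcal E_n$, where $C$ depends only on $k,M,h,\eta,d,\sigma$.*

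*Proof.* Condition on the coordinates outside $S\cup\{l\}$, and let $f$ be the conditional density of $\boldsymbol\theta[l]$. Let $T$ be the closed set of real $t$ for which some admissible value $\zeta$ of $\theta'[S]$ gives $|\Phi_\nu-\Phi_\mu|\ge\eta$ at $(\zeta,t)$.

If $T\cap[-h,\infty)$ is nonempty, let $t$ be its smallest element, with witness $\zeta$. The part of the bad event where $\boldsymbol\theta[l]\ge-h$ is then $\{\boldsymbol\theta[l]\ge t\}$. Put $a=1/(1+|t|)$. By (2), and since $t\ge-h$,

$$\mathbb P(\boldsymbol\theta[l]\ge t)\le f(t)\int_0^\infty e^{(d-\sigma^2t)s-\sigma^2s^2/2}\,ds\le Caf(t).$$

Apply Lemma A.2 to the two posterior laws of $(x[S],a\,x[l])$ at the real field $(\operatorname{Re}\zeta,t)$. Since $a\le1$, this gives

$$\int_{\mathcal B}\ \sum_{n\in S\cup\{l\}}\varepsilon_n^2\ \ge\ a\delta,\qquad\mathcal B=\big(\operatorname{Re}\zeta+[-1,1]^S\big)\times[t-a,t+a].$$

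By (2), $f\ge cf(t)$ on $[t-a,t+a]$. Together with (D), this shows that the joint conditional density is at least $cf(t)$ on $\mathcal B$. The conditional expectation of $\sum\varepsilon_n^2$ is therefore at least $c\delta af(t)\ge c'\,\mathbb P(\boldsymbol\theta[l]\ge t)$.

The case $\boldsymbol\theta[l]\le-h$ is handled in the same way, using the largest element of $T\cap(-\infty,-h]$. Averaging over the conditioning ends the proof. ∎

### A.3 Consequences of mixing

**Lemma A.4.** *Let $\mu$ be mixing.*

*(a) Every reweighting satisfies $|\mathrm{Cov}(x[n],x[m])|\le Ce^{-c|n-m|}$. In particular, $\hat x_\mu$ is $C$-Lipschitz.*

*(b) Every bounded locally Lipschitz $f$ satisfies $\mathbb E|f(\boldsymbol\theta)-\mathbb Ef(\boldsymbol\theta)|\le C\,\mathbb E\|\nabla f(\boldsymbol\theta)\|$.*

*Proof.* (a) Conditioning on $x[m]$ changes only the weight $a_m$, so the covariance bound follows from Definition 2.4. Summing along rows, all these covariance matrices have operator norm at most some constant $\Lambda$. Now use (1).

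(b) The inequality holds for the standard Gaussian measure with a dimension-free constant (Pisier, 1986). It therefore suffices to write the law of $\boldsymbol y$ as a $C$-Lipschitz image of that measure. We use a heat-flow transport, in the manner of Kim and Milman (2012).

Let $p_t$ be the density of $\mu*\mathcal N(0,t\mathrm I)$. Then

$$-t^{-1}\mathrm I\preceq\nabla^2\log p_t\preceq(-t^{-1}+\Lambda t^{-2})\,\mathrm I .$$

At $t_0=\max(\sigma^2,2\Lambda)$ we have $\nabla^2\log p_{t_0}\preceq-\mathrm I/(2t_0)$. By the contraction theorem of Caffarelli (2000), $p_{t_0}$ is a $\sqrt{2t_0}$-Lipschitz image of the standard Gaussian. The vector field $-\frac12\nabla\log p_t$ is uniformly Lipschitz for $t\in[\sigma^2,t_0]$. Its backward flow is thus $C$-Lipschitz, and it carries $p_{t_0}$ to $p_{\sigma^2}$. ∎

## B. Lower bounds

### B.1 Factors of the true partition function

Subtract a constant from $U$ so that $U(0)=0$. For finite $F\subset\mathbb Z^2$, let $\bar F$ be the set of sites within distance $\operatorname{diam}\Delta$ of $F$. Extending configurations on $F$ by zero, define

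$$p_F(w)=\sum_{x\in\{0,\dots,d\}^F}\exp\Big(-\frac{\|x\|^2}{2\sigma^2}-\sum_{n\in\mathbb Z^2}U(x[n+\Delta])\Big)\prod_{n\in F}w_n^{x[n]} .$$

This polynomial does not depend on $H$. It has degree $d$ in each variable, and $p_F(0)=1$. If $F\subset F'$, then $p_F$ is obtained from $p_{F'}$ by setting the extra variables to zero. Unique factorization over $\mathbb C$ then gives the following.

**(F)** The variables of an irreducible factor of $p_F$ all appear in a single irreducible factor of $p_{F'}$.

**Lemma B.1.** *If $\mu$ is non-exceptional, the polynomials $p_F$ have irreducible factors with arbitrarily many variables.*

*Proof.* Suppose that every irreducible factor has at most $k$ variables. For $F\ni0$, let $J_F$ be the set of sites appearing in the irreducible factors of $p_F$ that contain $w_0$. At most $d$ factors contain $w_0$, so $|J_F|\le dk$. By (F), $J_F$ increases with $F$. Hence $J=\bigcup_FJ_F$ is finite.

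Take $F=\bar J$. The rational function $G=w_0\,\partial_{w_0}p_F/p_F$ depends only on $w[J]$. For a configuration $b$ on $F\setminus J$, let $p^b(w[J])$ be the coefficient of the corresponding monomial in $p_F$. Comparing coefficients in $w_0\,\partial_{w_0}p_F=G\,p_F$ gives

$$w_0\,\partial_{w_0}p^b/p^b=G\qquad\text{for every }b .$$

Let $H$ be large and $w=e^{y/\sigma^2}$. By the Markov property, the left side is the mean of $\boldsymbol x[0]$ given $\boldsymbol y=y$ and $\boldsymbol x[F\setminus J]=b$. Averaging over $b$ shows that $\hat x_\mu(y)[0]$ depends only on $y[J]$. By stationarity, $\mu$ is exceptional. ∎

*Proof of Proposition 2.2.* View $Z_\mu$ as a polynomial in $w=e^\theta$, normalized to have constant term one. Put $\kappa=2V_2(0,1)-V_2(0,0)-V_2(1,1)\ne0$. Modulo the squares $w_n^2$, this polynomial equals

$$\sum_{S\subset\Omega}a^{|S|}e^{\kappa E(S)}\prod_{n\in S}w_n,$$

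where $a>0$ and $E(S)$ counts the grid edges inside $S$.

Write $e^\kappa=1+(e^\kappa-1)$ on each edge and expand. This is the Mayer expansion. It shows that the coefficient of $\prod_{n\in S}w_n$ in $\log Z_\mu$ is $a^{|S|}\sum_G(e^\kappa-1)^{|G|}$, where $G$ ranges over the sets of grid edges inside $S$ that connect $S$.

For a horizontal segment with $r+1$ edges and $H$ large, this coefficient is $a^{r+2}(e^\kappa-1)^{r+1}\ne0$. Hence $\partial_n\partial_m\log Z_\mu\not\equiv0$ for its two endpoints, and $\hat x_\mu$ is not $r$-local. ∎

### B.2 A loop homotopic to its translate

**Proposition B.2.** *Let $\mu$ be non-exceptional. There exist $g\in\mathbb Z^2\setminus\{0\}$, finite sets $Q\ni0$ and $W\supset Q\cup(Q+g)$, numbers $h,\eta>0$, and a $0$-circle $\lambda_0$ whose coordinates outside $Q$ equal $-h$. There also exists a homotopy $\Gamma$ in $\mathbb C^W$ from $\lambda_0[W]$ to $\lambda_g[W]$, where $\lambda_n$ is the translate of $\lambda_0$ by $n$. These objects do not depend on $H$, and for all large $H$ they satisfy the following.*

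*(a) Along any loop equal to $\lambda_0$ on $Q$, and real and constant elsewhere, $|\Phi_\mu|\ge\eta$ and $\Phi_\mu$ has nonzero winding number.*

*(b) $|\Phi_\mu(\theta)|\ge\eta$ whenever $\theta[W]$ lies on $\Gamma$ and $\theta$ is real elsewhere.*

*Proof.* **Step 1: marked regular points.** Consider all pairs $(F,u)$, with $0\in F$ and $u\in\mathbb C^{F\setminus\{0\}}$, such that $w_0\mapsto p_F(w_0,u)$ has degree $d$. Choose $(F_0,u)$ maximizing the number $\ell$ of its distinct roots, and call them $\alpha_1,\dots,\alpha_\ell$. A small perturbation of $u$ cannot decrease this number. We may therefore assume that all coordinates of $u$ and all the $\alpha_a$ are nonzero.

Let $\xi_{n,a}$ be the point $(\alpha_a,u)$, translated to $F_0+n$ and extended by zeros. For any finite $F\supset F_0+n$, two facts hold.

1. *Near $\xi_{n,a}$, the set $\{p_F=0\}$ is the graph of a holomorphic function giving $w_n$ in terms of the other variables.* Indeed, after a small perturbation of those variables there is a root near each $\alpha_a$. By maximality there is exactly one distinct root near each, and the residue formula shows that it is holomorphic.
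2. *Every irreducible factor of $p_F$ containing $w_n$ vanishes at some $\xi_{n,a}$.* Indeed, the $w_n$-degrees of the factors, counted with multiplicity, sum to $d$. The product still has degree $d$ on the $w_n$-line through these points, so no factor loses degree there.

**Step 2: two translates on one component.** By Lemma B.1, some irreducible factor contains $\ell+1$ variables $w_n$ for which the sets $F_0+n$ are pairwise disjoint. By (F), we may enlarge $F$ so that it contains all these sets.

By Fact 2 and the pigeonhole principle, this factor vanishes at $\xi_{n,a}$ and $\xi_{n',a}$, with the same $a$ and $n\ne n'$. Translate so that $n=0$, and set $g=n'$.

Fix logarithms of $\alpha_a$ and of the coordinates of $u$. Choose $\beta\in(0,\pi)$ so that $\{\alpha_ae^s:|s|\le\beta\}$ contains no other root. Define

$$\lambda_0(t)[0]=\log\alpha_a+\beta e^{\mathrm it},\qquad\lambda_0(t)[F_0\setminus\{0\}]=\log u,\qquad\lambda_0(t)=-h\ \text{ elsewhere}.$$

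**Step 3: the homotopy.** Let $X=\{\theta\in\mathbb C^F:p_F(e^\theta)\ne0\}$ and $Y=\{w\in\mathbb C^F:p_F(w)\prod_nw_n=0\}$. In this step all loops are restricted to $F$. Fix $h_0$ so large that the following hold.

- For $n\in\{0,g\}$, $|p_F(w)|$ is bounded below by a positive constant when $w$ lies on $e^{\lambda_n}$ in the coordinates $F_0+n$ and its other coordinates have modulus at most $e^{-h_0}$.
- For $h=h_0$, each of $e^{\lambda_0}$ and $e^{\lambda_g}$ bounds a holomorphic disc that meets $Y$ exactly once, transversally, at a regular point of $Y$ on the component found in Step 2.

The first property follows from continuity and the second from Fact 1.

Take $h=h_0$. The two loops $e^{\lambda_0},e^{\lambda_g}$ are then positively oriented meridians of the same irreducible component of $Y$. Such meridians are homotopic in $\mathbb C^F\setminus Y$ (Dimca, 1992, Chapter 4). Indeed, the regular points of $Y$ on that component form a connected manifold, and a small normal disc can be slid along a path in it.

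Lifting this homotopy through the covering $\exp:X\to\mathbb C^F\setminus Y$ gives $\lambda_0\simeq\lambda_g+2\pi\mathrm iv$ in $X$, for some $v\in\mathbb Z^F$.

To remove $v$, write $v=v'+v''$, with $v'$ supported in $F_0+g$ and $v''$ supported outside it. Then $v'$ is supported outside $F_0$. By the first property of $h_0$, the imaginary parts of $\lambda_n$ outside $F_0+n$ can be changed freely within $X$. Since $X$ is invariant under $2\pi\mathrm i\mathbb Z^F$,

$$\lambda_0\simeq\lambda_0-2\pi\mathrm iv'\simeq\lambda_g+2\pi\mathrm iv''\simeq\lambda_g .$$

For $h\ge h_0$, precede and follow this homotopy by the straight deformations between the values $-h$ and $-h_0$. Along the result,

$$|p_F(e^\theta)|\,/\,p_F(e^{\operatorname{Re}\theta})\ge2\eta,\tag{3}$$

with $\eta>0$ independent of $h$. Decreasing $\eta$, the same bound holds for $p_{F_0}$ along $\lambda_0[F_0]$.

**Step 4: screening.** Let $\theta\in\mathbb C^N$ be real outside $F$ and equal to $-h$ on $\bar F\setminus F$. Under the $\mu$-posterior at $\operatorname{Re}\theta$, each pixel of $\bar F\setminus F$ is nonzero with probability at most $Ce^{-h}$, even conditionally on all other pixels. Given that these pixels all vanish, the characteristic function of $x[F]$ at $\operatorname{Im}\theta[F]$ is $p_F(e^{\theta[F]})/p_F(e^{\operatorname{Re}\theta[F]})$. Hence, for large $H$,

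$$\Big|\Phi_\mu(\theta)-\frac{p_F(e^{\theta[F]})}{p_F(e^{\operatorname{Re}\theta[F]})}\Big|\le2C|\bar F|e^{-h}.$$

The same holds with $F_0$ in place of $F$. Choose $h\ge h_0$ so that the right side is less than $\eta$.

Set $Q=\bar F_0$ and $W=\bar F$, and obtain $\Gamma$ by extending the homotopy by $-h$ on $W\setminus F$. Then (3) gives both lower bounds on $|\Phi_\mu|$. In (a), the winding number equals that of $p_{F_0}(e^\theta)$, which is the multiplicity of $\alpha_a$. ∎

### B.3 Proof of Theorem 3.1

Let $\phi=\hat x_\nu$ be $r$-local, and fix the objects of Proposition B.2. Let $M$ bound the sup-norm of all points of $\Gamma$. Fix a site $l_0\notin W$ and put $W'=W\cup\{l_0\}$.

For real $\theta$, let $\gamma_n(\theta)$ be the $n$-circle equal to $\lambda_n$ on $Q+n$ and to $\theta$ elsewhere. When it avoids $\{Z_\nu=0\}$, write $\tau_n(\theta)$ for its label.

**Lemma B.3.** *For each $n$, the labels $\tau_n(\boldsymbol\theta)$ and $\tau_{n+g}(\boldsymbol\theta)$ are defined, nonempty and equal, except with probability at most $C\sum_{m\in n+W'}\mathcal E_m$.*

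*Proof.* Since $\mu$ is stationary and $\nu$ is arbitrary, we may take $n=0$. Deform $\gamma_0(\theta)$ into $\gamma_g(\theta)$ in three stages.

1. Move the coordinates $l\in W\setminus Q$ from $\theta[l]$ to $-h$, one at a time, in a fixed order.
2. Apply $\Gamma$ on $W$.
3. Move the coordinates $l\in W\setminus(Q+g)$ from $-h$ to $\theta[l]$, one at a time, in a fixed order.

By Proposition B.2, $|\Phi_\mu|\ge\eta$ throughout.

Each single-coordinate move stays among the points $\theta'$ of Lemma A.3 for a deterministic pair $(S,l)$ with $S\cup\{l\}\subset W$. Here $S$ is the set of the other coordinates currently given by $\lambda_0$ or $\lambda_g$. Stage 2 stays among the points $\theta'$ for the pair $(W,l_0)$.

There are at most $2|W|+1$ pairs. Outside an event of the stated probability, $\boldsymbol\theta$ is bad for none of them. Then $|\Phi_\nu-\Phi_\mu|<|\Phi_\mu|$ along the whole deformation. So $Z_\nu$ does not vanish there, and it has the same nonzero winding number as $Z_\mu$. Lemma A.1(b,c) concludes. ∎

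Let $k=\lfloor r/|g|\rfloor+1\le2r$. Take $H_0\ge2|g|$ large enough for Proposition B.2. Then $r<k|g|\le H/2$, so $n$ and $n+kg$ are at distance greater than $r$.

Suppose the conclusion of Lemma B.3 held at all of $n,n+g,\dots,n+(k-1)g$. Then $\tau_n=\tau_{n+kg}\ne\emptyset$, and some component would involve both $n$ and $n+kg$. This contradicts Lemma A.1(a). At least one of these $k$ events therefore fails for every input, and the union bound gives

$$1\le C\sum_{j=0}^{k-1}\ \sum_{m\in n+jg+W'}\mathcal E_m .$$

Averaging over $n\in\Omega$ yields $1\le Ck|W'|\,\mathcal E(\phi)$. ∎

### B.4 Proof of Theorem 3.2

Keep the notation of Section B.3, and write $\mathcal E=\mathcal E(\phi)$ and $\mathcal S=\mathcal S(\phi)$. By Theorem 3.1, $\mathcal E>0$, so we may assume that both quantities are finite. Equivariance and (1) imply $Z_\nu\circ T_n=Z_\nu$ for all $n$. Thus translations permute the components, and $\mathcal E_n=\mathcal E$ for all $n$.

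**The label is locally constant where the error is small.** Define the smooth function

$$b(\theta)=\int_{[-M-1,M+1]^Q}\ \sum_{n\in Q}\varepsilon_n\big(\zeta,\theta[\Omega\setminus Q]\big)^2\,d\zeta .$$

Let $\delta$ be given by Lemma A.2 for $(|Q|,M,\eta)$. If $b(\theta)<\delta$, then $|\Phi_\nu-\Phi_\mu|<\eta$ along $\gamma_0(\theta)$. Hence $\tau_0$ is defined and nonempty on the open set $\{b<\delta\}$. By Lemma A.1(c), it is locally constant there.

Equivariance and Lemma A.4(a) give $\mathbb E\|\nabla\varepsilon_n\|^2\le C(1+\mathcal S)$. By (D) and the Cauchy–Schwarz inequality,

$$\mathbb E\,b\le C\mathcal E,\qquad\mathbb E\|\nabla b\|\le C\sum_{n\in Q}\mathbb E\big[|\varepsilon_n|\,\|\nabla\varepsilon_n\|\big]\le C\sqrt{\mathcal E(1+\mathcal S)} .\tag{4}$$

For each of the countably many nonempty finite sets $A$ of components, let

$$O_A=\{b<\delta,\ \tau_0=A\},\qquad f_A=(1-b/\delta)_+\,\mathbf 1_{O_A}.$$

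Each $O_A$ is a union of connected components of $\{b<\delta\}$. Therefore $f_A$ is locally Lipschitz, and $\sum_A\|\nabla f_A\|\le\|\nabla b\|/\delta$ almost everywhere.

**Case 1: $\mathbb P(O_A)\le3/4$ for every $A$.** Then $f_A$ vanishes with probability at least $1/4$, so $\mathbb E|f_A-\mathbb Ef_A|\ge\frac14\mathbb Ef_A$. Summing Lemma A.4(b) over $A$ gives

$$\tfrac14\big(1-\mathbb Eb/\delta\big)\le C\,\mathbb E\|\nabla b\|/\delta .$$

With (4), this implies $\mathcal E(1+\mathcal S)\ge c$.

**Case 2: $\mathbb P(O_A)>3/4$ for some $A$.** By translation invariance, $\tau_g=T_gA$ also has probability greater than $3/4$.

We claim that $T_gA\ne A$. Otherwise $T_{kg}A=A$. Every component in $A$ involves $0$, so it would also involve $kg$, contradicting Lemma A.1(a).

Hence $\tau_0\ne\tau_g$ with probability greater than $1/2$, and Lemma B.3 gives $\mathcal E\ge c$. ∎

## C. Upper bounds

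For $n\in R\subset\Omega$, write $m_{n,R}(y)=\mathbb E[\boldsymbol x[n]\mid\boldsymbol y[R]=y[R]]$. If $\mu$ is mixing, then uniformly in $y$,

$$|m_{n,R}-m_{n,R'}|\le Ce^{-c\operatorname{dist}(n,\,R\triangle R')},\qquad|\partial_l\,m_{n,R}|\le Ce^{-c|n-l|}.\tag{5}$$

The first bound is Definition 2.4 and the second is Lemma A.4(a).

### C.1 Proof of Theorem 3.3

**(a)** Apply (5) with $R=\omega_n$ and $R'=\Omega$.

**(b)** We use the inclusion–exclusion scheme of Kikuchi (1951). Let $R$ range over all $a\times b$ rectangles with $a,b\in\{r,r+1\}$. Give $R$ the sign $s_R=(-1)^{a+b}$, and set

$$\psi(y)[n]=\sum_{R\ni n}s_R\,m_{n,R}(y).$$

This map is $r$-local and equivariant. It is a gradient, because (1), applied to the marginal of $\mu$ on $R$, shows that each $(m_{n,R})_{n\in R}$ is one.

Consider the intervals of $r$ or $r+1$ points that contain a given point. Pair each short interval with its extension by one point on its longer side, breaking ties to the left. Paired intervals differ at distance greater than $r/2$ from the given point. Exactly one long interval is left unpaired, and it is nearly centred.

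Pair the rectangles containing $n$ through their horizontal interval. When that interval is the unpaired one, use the vertical interval instead. Paired rectangles have opposite signs, and the only one left is a nearly centred square of sign $+1$. By (5), the function $D_n=(\psi-\hat x_\mu)[n]$ satisfies $\|D_n\|_\infty\le Cr^2e^{-cr}$.

Second derivatives of $m_{n,R}$ are constant multiples of third cumulants of bounded variables, so $\|\partial_l^2D_n\|_\infty\le Cr^2$. Landau's inequality $\|f'\|_\infty^2\le2\|f\|_\infty\|f''\|_\infty$ then gives $\|\partial_lD_n\|_\infty\le Ce^{-cr}$, with new constants. For $|l-n|>r$, we also have $|\partial_lD_n|=|\partial_lm_{n,\Omega}|\le Ce^{-c|l-n|}$.

Summing along rows, the symmetric matrix $\nabla\psi-\nabla\hat x_\mu$ has operator norm at most $\epsilon_r=Ce^{-cr}$. Since $\nabla\hat x_\mu\succeq0$, the map $y\mapsto\psi(y)+\epsilon_ry$ is the gradient of a convex function. It is $r$-local and equivariant, with $\mathcal E\le Ce^{-cr}$ and $\mathcal S\le C$.

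**(c)** Cut each axis into $\lceil H/(r+1)\rceil$ intervals of at most $r+1$ points. Let $\nu$ be the product of the marginals of $\mu$ on the resulting blocks. Then $\hat x_\nu[n]=m_{n,R(n)}$, where $R(n)$ is the block containing $n$, so $\hat x_\nu$ is $r$-local. By (5), $\mathcal S\le C$ and

$$\mathcal E(\hat x_\nu)\le\frac CN\sum_ne^{-c\operatorname{dist}(n,\,\Omega\setminus R(n))}\le\frac Cr .\qquad∎$$

### C.2 Proof of Proposition 3.5

Let $p=(r+1)^2$, and let $\mu_R$ be the marginal of $\mu$ on the square $R$. For a family of patches $u=(u_R)_R$, define the image $\bar u[n]=\frac1p\sum_{R\ni n}u_R[n]$. Let $\nu$ be the law of $\bar u$ when $u$ has law proportional to

$$\exp\Big(-\frac1{2\sigma^2}\sum_R\|u_R-\bar u[R]\|^2\Big)\prod_Rd\mu_R(u_R).$$

Every pixel lies in exactly $p$ squares, so

$$\sum_R\|y[R]-u_R\|^2=p\,\|y-\bar u\|^2+\sum_R\|u_R-\bar u[R]\|^2 .$$

Suppose that $\bar u$ is observed in white Gaussian noise of variance $\sigma^2/p$. By this identity, the posterior of $u$ given $y$ is proportional to $\prod_Re^{-\|y[R]-u_R\|^2/2\sigma^2}d\mu_R(u_R)$. The posterior mean of $\bar u[n]$ is therefore $\frac1p\sum_{R\ni n}m_{n,R}(y)=\bar\phi(y)[n]$.

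If $\mu$ is mixing, (5) gives $\mathcal S(\bar\phi)\le C$ and

$$\big|\bar\phi(y)[n]-\hat x_\mu(y)[n]\big|\le\frac Cp\sum_{R\ni n}e^{-c\operatorname{dist}(n,\,\Omega\setminus R)}\le\frac Cr .$$

Squaring gives $\mathcal E(\bar\phi)\le C/r^2$. ∎
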